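# Online Packet Scheduling With Time Discounts: The Optimal Deterministic Ratio for Discount Factors up to 0.914

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online scheduling of weighted packets with deadlines, where utility is discounted by a factor $\lambda$ in each round. Gafni and Yaish showed that no deterministic algorithm has a competitive ratio above $1/\ell$, where $\ell=\frac12(\lambda+\sqrt{\lambda^2+4})$. They matched this bound for $\lambda\lesssim0.77$ and guaranteed $1/(1+\lambda^3)$ for larger $\lambda$.

We give a memoryless deterministic algorithm that attains $1/\ell$ for all $\lambda\le\lambda^*\approx0.9144$. For larger $\lambda$ it guarantees at least $1/(1+\lambda^6)$. We also give a memoryless randomized algorithm that attains the optimal ratio $1-\lambda/4$ against an adaptive adversary for $\lambda\le1/2$. It improves the randomized guarantee of Gafni and Yaish for every $0<\lambda<1$.

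## 1 Introduction

In online packet scheduling, packets with weights and deadlines arrive over time, and one packet can be served per round. The scheduler must weigh a valuable packet against an urgent one without knowing what will arrive next. Gafni and Yaish [4] added a discount factor $\lambda$ to this problem, so that a packet served later is worth less. This suits settings where the packets are fee-paying transactions or perishable goods.

Their immediacy-biased algorithm $\ell IB$ is optimal among deterministic algorithms for $\lambda\lesssim0.77$, and they show that it stops being optimal there. Their randomized bounds do not meet for any $\lambda>0$. This leaves the following question.

> *For which discount factors can the known upper bounds be attained?*

### 1.1 Our Contributions

We attain the deterministic upper bound for all $\lambda\le\lambda^*\approx0.9144$. We attain the upper bound for randomized algorithms against an adaptive adversary for all $\lambda\le1/2$. Ratios are at most $1$, and larger is better. Table 1 compares the deterministic bounds.

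| $\lambda$ | 0.80 | 0.85 | 0.90 | 0.93 | 0.95 | 0.97 |
|---|---|---|---|---|---|---|
| Guarantee in [4] | 0.661 | 0.619 | 0.578 | 0.554 | 0.538 | 0.522 |
| This paper | **0.677** | **0.661** | **0.646** | 0.628 | 0.609 | 0.584 |
| Upper bound $1/\ell$ | 0.677 | 0.661 | 0.646 | 0.637 | 0.632 | 0.626 |

*Table 1. Deterministic ratios, truncated to three decimals. Bold entries are optimal. The last three columns use Theorem 2(a) with $\rho=1.59$, $1.64$ and $1.71$.*

**Model, Technique, and Results.** We use the model of [4], with arbitrary fees and deadlines. The analysis maintains a benchmark schedule. When the algorithm allocates a transaction that the benchmark was saving for later, we repair the benchmark and pay for the value it loses.

The repair is cheaper when the algorithm has passed over more valuable transactions with later deadlines. Passing over $r$ of them guarantees revenue in the next $r$ rounds, as far as their deadlines allow. If the benchmark serves the lost transaction or one of these $r$ that soon, this revenue helps to pay for the repair. Otherwise, it serves one of these $r+1$ transactions at least $2r+1$ rounds from now, and the loss is discounted accordingly.

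- *Deterministic algorithm (Theorem 2).* Our algorithm $Descent$ has the optimal ratio $1/\ell$ for $\lambda\le\lambda^*$, and ratio at least $1/(1+\lambda^6)$ for larger $\lambda$. This strictly improves [4] for every $\lambda<1$ at which its deterministic bounds do not meet.
- *Randomized algorithm (Theorem 4).* Against an adaptive adversary, our algorithm $DMix$ has the optimal ratio $1-\lambda/4$ for $\lambda\le1/2$. Its ratio exceeds $(1-e^{-\lambda})/\lambda$ for all $0<\lambda<1$.

We do not determine the optimal deterministic ratio for $\lambda^*<\lambda<1$.

### 1.2 Related Work

The closest work is [4]. To our knowledge, it has the best published bounds for $0<\lambda<1$. Its deterministic guarantee is $\min\{1/\ell,1/(1+\lambda^3)\}$ and its randomized guarantee is $(1-e^{-\lambda})/\lambda$. The two upper bounds that we match are also from [4].

For $\lambda=1$, the optimal deterministic ratio is the inverse of the golden ratio. The upper bound is due to Hajek [5], and the matching algorithm, which uses memory, is due to Veselý et al. [8]. Earlier, Chin et al. [3] attained this ratio for lifetimes of at most three rounds, by serving the most urgent packet above a weight threshold. Böhm et al. [2] attained it for lifetimes of at most four rounds.

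Our deterministic analysis uses two ideas from this literature. Modifying the adversary's holdings to match the algorithm's comes from Li, Sethuraman and Stein [7]. Our vouchers are a form of the split charges of Böhm et al. [2], in which a packet the algorithm has already served is charged partly to the round where the adversary serves it. What we add is the counting argument above, and thresholds that depend on how many transactions have been passed over.

For randomized algorithms at $\lambda=1$, Chin et al. [3] obtained the ratio $1-1/e$. Bienkowski, Chrobak and Jeż [1] extended it to adaptive adversaries and proved an upper bound of $3/4$ in that model. $DMix$ is a discounted version of Jeż's algorithm Mix-R [6], to which it reduces at $\lambda=1$. Its gain comes from showing that all but one of the coefficients in Jeż's balance equations can be lowered to $\lambda^2$.

## 2 Model

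Fix $\lambda\in(0,1]$. The case $\lambda=0$ is solved by allocating the highest fee. The game has rounds $0,\dots,T$, and the allocator does not know $T$.

Finitely many transactions arrive at the start of each round. A transaction $q=(t(q),w(q))$ has a time to live (TTL) $t(q)\in\{1,2,\dots\}\cup\{\infty\}$ and a fee $w(q)>0$. Transactions with zero fee can be ignored. The allocator then allocates at most one transaction. Afterwards all TTLs decrease by one, and transactions whose TTL reaches zero expire.

A transaction is *available* if it has arrived and has neither expired nor been allocated. We call the round $k$ steps after the current one *offset* $k$. Thus an available $q$ can be allocated at the offsets $0\le k<t(q)$. An algorithm is *memoryless* if its choice depends only on the available transactions.

**Definition 1 (Utility and Competitive Ratio).** Allocating fee $w$ in round $n$ yields $\lambda^nw$. The utility $u(x\mid\psi)$ of an algorithm $x$ on an arrival sequence $\psi$ is the sum of these amounts. A deterministic algorithm has competitive ratio
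$$R_x=\inf_\psi\frac{u(x\mid\psi)}{u(OPT\mid\psi)},$$
where $OPT$ is an optimal offline schedule.

Throughout, $\ell=\frac12(\lambda+\sqrt{\lambda^2+4})$. It satisfies
$$\ell-\lambda=1/\ell,\qquad 1+\lambda/2\le\ell\le1+\lambda .$$

## 3 The Deterministic Case

We start from the known upper bound. Full proofs for this section are in Appendix A.

**Theorem 1 (Deterministic Upper Bound [4]).** *Every deterministic algorithm $ALG$ has $R_{ALG}\le1/\ell$.*

### 3.1 The Descent Class of Allocation Algorithms

Our algorithm starts at the highest fee and moves to more urgent transactions for as long as one of them passes a threshold. It has a parameter $\rho\ge\ell$, the inverse of the ratio it aims for. Write
$$A_k=\rho-\lambda^k .$$

**Definition 2 ($Descent_\rho$).** If any transaction is available, let $p_0$ be one with the highest fee. Suppose $p_0,\dots,p_r$ have been selected, with fees $w_i$ and TTLs $t_i$.

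1. If $t_r\le r+1$, allocate $p_r$.
2. Otherwise, define thresholds for $1\le k<t_r$ by
$$\theta_r(k)=\begin{cases}A_2w_1+(\lambda^2-\lambda^3)w_0&\text{if } r=1\text{ and }t_1=3,\\ A_{\max\{k,\,2r+1\}}\,w_r&\text{otherwise.}\end{cases}$$
3. Call an available $q$ a *challenger* if $t(q)<t_r$ and $w(q)>\theta_r(t(q))$. If there is no challenger, allocate $p_r$. Otherwise, let $p_{r+1}$ be a challenger with the highest fee, and repeat.

The TTLs $t_i$ strictly decrease, so the procedure terminates. The following conditions keep it from descending to too low a fee.

**Definition 3 (Admissible Parameter).** A number $\rho\ge\ell$ is *admissible* if
$$A_2A_3+\lambda^2-\lambda^3\ge\frac1\rho \tag{1}$$
and
$$\prod_{i=0}^{r}A_{\max\{2r+1-i,\;2i+1\}}\ge\frac1\rho\qquad\text{for all } r\ge2. \tag{2}$$

Let $\lambda^*$ be the solution in $(0,1]$ of
$$(\ell-\lambda^2)(\ell-\lambda^3)+\lambda^2-\lambda^3=1/\ell .$$
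Lemma 5 shows that it is unique and lies between $0.914$ and $0.915$.

**Theorem 2.**

*(a) If $\rho$ is admissible, then $R_{Descent_\rho}\ge1/\rho$.*

*(b) If $\lambda\le\lambda^*$, then $R_{Descent_\ell}=1/\ell$, which is optimal among deterministic algorithms.*

*(c) If $\lambda>\lambda^*$ and $\rho=1+\lambda^6$, then $R_{Descent_\rho}\ge1/(1+\lambda^6)$.*

*Proof sketch.* Admissibility keeps every threshold, and hence the allocated fee $w_r$, at or above $w_0/\rho$. The repair argument from Section 1.1 then shows that the benchmark loses at most $\rho w_r$ in the round. This gives (a). Parts (b) and (c) follow by checking admissibility. The full proof is in Appendix A.2.

The range in (b) is exact for this algorithm.

**Proposition 1.** *If $\lambda>\lambda^*$, then $R_{Descent_\ell}<1/\ell$.*

## 4 The Randomized Case

As in [1,4], we consider an *adaptive* (online) adversary. It knows the algorithm and sees its past allocations. In each round it chooses the arrivals and its own allocation before it sees the algorithm's random choice for that round. The competitive ratio is the infimum, over such adversaries, of the algorithm's expected utility divided by the adversary's expected utility.

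**Theorem 3 (Randomized Upper Bound [4]).** *Against an adaptive adversary, every algorithm $ALG$ has $R_{ALG}\le1-\lambda/4$.*

We use this only for $\lambda\le1/2$. Appendix A.4 includes a proof for that range.

### 4.1 The $DMix$ Randomized Allocation Algorithm

We first select a *frontier* of available transactions. Take one with the highest fee. Then repeatedly take one with the highest fee among those with a smaller TTL than the last one taken. Break ties toward the smaller TTL.

List the frontier as $x_1,\dots,x_m$, with TTLs $t_1<\dots<t_m$ and fees $w_1<\dots<w_m=h$. For an available $q$, let $i(q)$ be the largest $i$ with $t_i\le t(q)$. By construction, $w(q)\le w_{i(q)}$.

For $i<k$, put $\gamma_{ik}=\lambda$ if $(i,k)=(1,m)$, and $\gamma_{ik}=\lambda^2$ otherwise. For a vector $\mu\ge0$, put
$$K_i=w_i+\sum_{k>i}\gamma_{ik}\mu_kw_k .$$

**Definition 4 ($DMix$).** Start with $\mu=0$ and $i=m$. Raise $\mu_i$ until either $\sum_k\mu_k=1$, or $K_j=h$ for some $j<i$. In the first case, stop. Otherwise, replace $i$ by the smallest such $j$ and continue. Finally, allocate $x_k$ with probability $\mu_k$.

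Raising $\mu_i$ changes $K_j$ only for $j<i$. Therefore, at the end,
$$K_i\le h\ \text{ for all } i,\qquad K_i=h\ \text{ whenever }\mu_i>0. \tag{3}$$

**Theorem 4.** *Against an adaptive adversary, $R_{DMix}\ge g(\lambda)$, where*
$$g(\lambda)=\max\left\{1-\max\Big\{\frac\lambda4,\frac{\lambda^2}2\Big\},\ \ \frac{1-e^{-\lambda^2}}{\lambda^2}-\frac{\lambda-\lambda^2}{4}\right\}.$$
*For $\lambda\le1/2$, this gives the optimal ratio $R_{DMix}=1-\lambda/4$. For all $0<\lambda<1$, we have $g(\lambda)>(1-e^{-\lambda})/\lambda$.*

Let $h_n$ be the highest fee available to the algorithm in round $n$, or $0$ if nothing is available. We compare both players with $\sum_n\lambda^nh_n$.

**Lemma 1.** *The expected fee $G=\sum_i\mu_iw_i$ in a round is at least $g(\lambda)h$.*

*Proof.* Normalize $h=1$. If $m=1$ then $G=1$, so assume $m\ge2$. By (3) and $w_k\le1$,
$$1-G\le\sum_{i<k}\gamma_{ik}\mu_i\mu_k=\frac{\lambda^2}{2}\Big(1-\sum_i\mu_i^2\Big)+(\lambda-\lambda^2)\mu_1\mu_m\le\frac{\lambda^2}{2}+(\lambda-2\lambda^2)\mu_1\mu_m .$$
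Since $0\le\mu_1\mu_m\le1/4$, this is at most $\max\{\lambda^2/2,\lambda/4\}$.

For the second bound, let $S_i=\sum_{k>i}\mu_kw_k$, so that $S_0=G$ and $S_m=0$. For $i\ge2$, (3) gives $\mu_iw_i=\mu_i(1-\lambda^2S_i)$. Hence
$$1-\lambda^2S_{i-1}=(1-\lambda^2S_i)(1-\lambda^2\mu_i).$$
For $i=1$, the right side has the additional term $\lambda^2(\lambda-\lambda^2)\mu_1\mu_m$. Thus
$$1-\lambda^2G=\prod_i(1-\lambda^2\mu_i)+\lambda^2(\lambda-\lambda^2)\mu_1\mu_m\le e^{-\lambda^2}+\frac{\lambda^2(\lambda-\lambda^2)}4 .\qquad\square$$

**Lemma 2.** *The adversary's expected utility is at most $\mathrm E\big[\sum_n\lambda^nh_n\big]$.*

*Proof.* For each transaction $\tau$ available to the adversary and each offset $s<t(\tau)$, we keep a *claim* $c_\tau(s)\ge0$, initially $w(\tau)$. It is the amount still owed to the adversary if it allocates $\tau$ at that offset. Offsets shift as time advances.

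We may lower the future claims of $\tau$ from $c$ to $c'$ by paying $\max_{s\ge1}\lambda^s(c(s)-c'(s))$ now. When the adversary allocates $\tau$, we pay $c_\tau(0)$. The discounted sum of all payments is then at least the adversary's utility. It suffices to bound the expected payment in each round by $h$.

*Invariant.* After the arrivals of a round, each $\tau$ available to the adversary is of one of two kinds.

- It has a *proxy* $q$ that is available to the algorithm, with $c_\tau(s)\le w(q)$ for $s<t(q)$ and $c_\tau(s)=0$ for $s\ge t(q)$. Different transactions have different proxies.
- It has no proxy, $c_\tau(0)\le(1-\lambda)h$, and all its later claims are zero.

A new transaction is its own proxy. When a proxy expires, all the corresponding remaining claims are zero, so the invariant persists. If nothing is available to the algorithm, nothing is paid in the round.

*Restoring the invariant.* Let $z$ be the current claim of the transaction the adversary allocates, with $z=0$ if it idles. Let $q$ be that transaction's proxy, if it has one. Both are fixed before the algorithm draws $x_k$. A repair is needed only if $x_k$ is the proxy of a different transaction $\tau$.

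1. Suppose $q$ exists and $t(q)\ge2$. Make $q$ the proxy of $\tau$, and lower the claims accordingly. If $t(q)\ge t_k$, this costs at most $\lambda(w_k-w(q))^+$. Otherwise it costs at most $\max\{\lambda(w_k-w(q))^+,\lambda^2w_k\}$.
2. In all other cases, leave $\tau$ without a proxy.
   - If $t_k=1$, this costs nothing.
   - If $t_k\ge2$ and $k=m$, cancel all future claims, at cost at most $\lambda w_m$.
   - If $t_k\ge2$ and $k<m$, then $x_m$ is still available in the next round. So we may cap $c_\tau(1)$ at $(1-\lambda)w_k$ and cancel the later claims, at cost at most $\lambda^2w_k$.

*The payment.* Every repair costs at most $\lambda h$. If $q$ does not exist or $w(q)\le(1-\lambda)h$, then $z\le(1-\lambda)h$, and the total is at most $h$.

Otherwise let $i=i(q)$, so that $z\le w(q)\le w_i$.

- Suppose $k\le i$. Then $t_k\le t(q)$, and the total is at most $w(q)+(w_k-w(q))^+\le w_i$.
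- Suppose $k>i$ and $t(q)\ge2$. Since $w(q)>(1-\lambda)w_k$, the repair costs at most $\lambda^2w_k\le\gamma_{ik}w_k$.
- Suppose $k>i$ and $t(q)=1$. Then $i=1$, and the repair costs at most $\gamma_{1k}w_k$.

The expected total is therefore at most $K_i$, which is at most $h$ by (3). $\square$

*Proof of Theorem 4.* Lemmas 1 and 2 give $R_{DMix}\ge g(\lambda)$. For $\lambda\le1/2$ we have $g(\lambda)\ge1-\lambda/4$, which matches Theorem 3.

For the last claim, let $f(y)=(1-e^{-y})/y=\int_0^1e^{-ys}\,ds$. On $(0,1]$ we have $-f'(y)\ge\int_0^1se^{-s}\,ds=1-2/e>1/4$. Hence $f(\lambda^2)-(\lambda-\lambda^2)/4>f(\lambda)$ for $0<\lambda<1$. $\square$

## 5 Discussion

**Memorylessness.** Both algorithms are memoryless, while the upper bounds hold for all algorithms. Memory therefore does not improve the deterministic ratio for $\lambda\le\lambda^*$. Nor does it improve the randomized ratio against an adaptive adversary for $\lambda\le1/2$.

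**Discount Factors Near One.** It remains open whether $1/\ell$ is attainable for $\lambda^*<\lambda<1$. The bound in Theorem 2(c) tends to $1/2$ as $\lambda\to1$, whereas the optimal ratio at $\lambda=1$ is about $0.618$ [8]. By Proposition 1, closing the remaining interval requires a change to the algorithm.

## A Proofs

### A.1 Proof of Theorem 1

The result is from [4], and the construction follows [4,5]. We include a proof for completeness.

Fix $1<c<\ell$. Set $a_0=1$, and define recursively
$$s_k=\sum_{i<k}\lambda^i(ca_i-a_{i+1}),\qquad v_k=1-\frac{s_k}{\lambda^ka_k},\qquad a_{k+1}=\frac{v_ka_k}{c-\lambda}.$$
Then $v_0=1$, and substitution gives
$$v_{k+1}-v_k=-\frac{Q(v_k)}{\lambda v_k},\qquad\text{where }\ Q(v)=\lambda v^2-(c+1)v+(c+1)(c-\lambda).$$
We have $Q(1)=c^2-\lambda c-1<0$ and $Q(c)=\lambda(c^2-c-1)<0$. By convexity, $Q$ is negative and bounded away from zero on $[1,c]$. So there is a first index $N$ with $v_N\ge c$, and $a_0,\dots,a_N$ are positive.

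Let $T=N$. In round $k<N$ the adversary sends $(1,a_k)$ and $(2,a_{k+1})$. If $ALG$ allocates the latter in that round, nothing more is sent. If this never happens, the adversary sends $(1,a_N)$ in round $N$.

Suppose the arrivals stop after round $k<N$. In each round $i<k$, $ALG$ collects at most $a_i$ and an offline schedule collects $a_{i+1}$. After that, $ALG$ collects only $a_{k+1}$, while the offline schedule collects $a_k$ and then $a_{k+1}$. Therefore
$$c\,u(ALG)-u(OPT)\le s_k+\lambda^k\big((c-\lambda)a_{k+1}-a_k\big)=0 .$$
If the arrivals continue to round $N$, then
$$c\,u(ALG)-u(OPT)\le s_N+(c-1)\lambda^Na_N=\lambda^Na_N(c-v_N)\le0 .$$
Hence $R_{ALG}\le1/c$. Letting $c\to\ell$ completes the proof. $\square$

### A.2 Proof of Theorem 2

In Lemmas 3 and 4, $\rho$ is admissible. Since $\rho\ge\ell$, we have
$$A_k\ge A_1\ge1/\ell\ge1/\rho\quad(k\ge1),\qquad \rho^2\ge\lambda\rho+1. \tag{4}$$
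Each threshold function $\theta_r$ is nondecreasing.

**Lemma 3.** *For every $p_r$ selected in Definition 2:*

*(i) Every available $q$ with $t(q)<t_r$ has $w(q)\le w_r$. In particular, $w_0\ge w_1\ge\cdots$.*

*(ii) If $t_r\ge r+2$, then $\theta_r(1)\ge w_0/\rho$.*

*(iii) $w_r\ge w_0/\rho$.*

*Proof.* (i) This is clear for $r=0$. For $r\ge1$, suppose $t(q)<t_r$ and $w(q)>w_r$. Then
$$w(q)>w_r>\theta_{r-1}(t_r)\ge\theta_{r-1}(t(q)).$$
So $q$ was a challenger with a higher fee than $p_r$, a contradiction.

(ii) For $r=0$, use (4). For $r=1$ and $t_1=3$, we have $w_1>A_3w_0$, and (1) applies.

For $r=1$ and $t_1\ge4$, we have $\theta_1(1)=A_3w_1>A_3A_4w_0$. Again (1) suffices, because
$$A_3A_4-(A_2A_3+\lambda^2-\lambda^3)=\lambda^2(1-\lambda)\big((1+\lambda)A_3-1\big)\ge0 .$$
Here we used $A_3\ge1/\ell\ge1/(1+\lambda)$.

For $r\ge2$, the TTLs strictly decrease, so for $0\le i<r$,
$$t_{i+1}\ge t_r+(r-i-1)\ge2r+1-i .$$
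In particular $t_1\ge5$, so the special threshold was not used. It follows that $w_{i+1}>A_{\max\{2r+1-i,\,2i+1\}}w_i$ for $i<r$. Also $\theta_r(1)=A_{2r+1}w_r$. Multiplying these relations and applying (2) proves (ii).

(iii) This is clear for $r=0$. For $r\ge1$, the algorithm did not stop at $p_{r-1}$, so (ii) gives $w_r>\theta_{r-1}(t_r)\ge w_0/\rho$. $\square$

Now fix an arrival sequence. This fixes the entire run of the algorithm. Let $h_j$ be the highest fee available to it in round $j$, or $0$ if nothing is available.

A *benchmark from round $n$* places at most one item in each round $j\in\{n,\dots,T\}$. The item is one of the following.

- A transaction that is valid in round $j$ and that the algorithm has not allocated before round $n$. Its value is its fee. No transaction appears twice.
- A *voucher*, whose value lies between $0$ and $h_j/\rho$.

For such a benchmark $Y$, let $V_n(Y)$ be the sum of its values, with round $j$ weighted by $\lambda^{j-n}$.

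**Lemma 4.** *Let $f_n$ be the fee allocated by $Descent_\rho$ in round $n$, or $0$ if there is none. For every benchmark $Y$ from round $n$, there is a benchmark $Y'$ from round $n+1$ with*
$$V_n(Y)-\lambda V_{n+1}(Y')\le\rho f_n .$$

*Proof.* Call the left side the *loss*. Let $z$ be the value of the item of $Y$ at offset $0$, or $0$ if there is none. Then $z\le h_n$. If nothing is available, dropping offset $0$ has loss $0$.

Otherwise, the algorithm selects $p_0,\dots,p_r$ and allocates $p_r$. To obtain $Y'$, we must drop offset $0$ and remove $p_r$. All other items remain permissible.

*Case 1: $p_r$ is not at a positive offset of $Y$.* The loss is $z\le w_0\le\rho w_r$, by Lemma 3(iii).

From now on, $p_r$ is at an offset $k$ with $1\le k<t_r$.

*Case 2: offset $0$ holds a transaction $q$ with $t(q)>k$.* Move $q$ to offset $k$ in place of $p_r$. The loss is $(1-\lambda^k)z+\lambda^kw_r\le w_0\le\rho w_r$.

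In the remaining cases, offset $0$ is empty, holds a voucher, or holds an available transaction $q$ with $t(q)\le k$. We claim that
$$z\le w_r,\qquad\text{and}\qquad z\le\theta_r(k)\ \text{ if } t_r\ge r+2. \tag{5}$$
For an empty offset or a voucher, we have $z\le w_0/\rho$, and Lemma 3(ii) and (iii) apply. For a transaction $q$, the first bound is Lemma 3(i). The second holds because $q$ was not a challenger, so $z\le\theta_r(t(q))\le\theta_r(k)$.

Each of $p_0,\dots,p_r$ has TTL greater than $k$. So each is valid at offset $k$, and none is at offset $0$.

*Case 3: some $p_i$ with $i<r$ is absent from $Y$.* Put $p_i$ in place of $p_r$. Since $w_i\ge w_r$, the loss is at most $z\le w_r$.

In the last two cases, all of $p_0,\dots,p_r$ are at positive offsets. Let $s$ be the smallest of these offsets, so $s\le k$.

*Case 4: $s\le r$.* The $s$ transactions $p_0,\dots,p_{s-1}$ are not allocated in round $n$, and they are valid at offset $s$. The algorithm allocates at most $s-1$ of them in between. Hence $h_{n+s}\ge w_r$, and a voucher of value $w_r/\rho$ is permissible at offset $s$.

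Let $p_i$ be the transaction at offset $s$. Consider two repairs.

- Delete $p_r$. The loss is $L_1=z+\lambda^kw_r$.
- Delete $p_r$, move $p_i$ to offset $k$ if $i\ne r$, and put the voucher at offset $s$. The loss is
$$L_2=z+\lambda^kw_r+(\lambda^s-\lambda^k)w_i-\lambda^sw_r/\rho .$$
This formula also covers $i=r$, where $s=k$.

Put $\alpha=w_r/w_i$, which lies in $[1/\rho,1]$ by Lemma 3. The better repair loses at most
$$(1-\alpha)L_1+\alpha L_2=z+\lambda^s\Big(1-\frac\alpha\rho\Big)w_r\le w_r+\lambda\Big(1-\frac1{\rho^2}\Big)w_r\le\rho w_r .$$
The last step uses $\lambda(\rho+1)\le\rho^2$, which follows from (4).

*Case 5: $s\ge r+1$.* Then $k\ge r+1$, so $t_r\ge r+2$, and (5) gives $z\le\theta_r(k)$.

The transactions $p_0,\dots,p_r$ occupy $r+1$ distinct offsets, each at least $r+1$. The last of them in $Y$, say $p_i$, is therefore at an offset $d\ge\max\{k,2r+1\}$. Delete $p_r$, and move $p_i$ to offset $k$ if $i\ne r$. The loss is
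$$L=z+\lambda^kw_r-(\lambda^k-\lambda^d)w_i .$$

If $r=1$ and $t_1=3$, then $k=2$, $d\ge3$ and $i=0$. Hence
$$L\le\theta_1(2)+\lambda^2w_1-(\lambda^2-\lambda^3)w_0=\rho w_1 .$$
Otherwise, $w_i\ge w_r$ gives
$$L\le z+\lambda^dw_r\le\theta_r(k)+\lambda^{\max\{k,\,2r+1\}}w_r=\rho w_r .\qquad\square$$

An optimal offline schedule is a benchmark from round $0$, and a benchmark from round $T+1$ is empty. Applying Lemma 4 in successive rounds gives
$$u(OPT)\le\rho\sum_{n=0}^T\lambda^nf_n .$$
This proves part (a). Parts (b) and (c) follow from (a), Theorem 1 and the next lemma.

**Lemma 5.** *The number $\lambda^*$ is well defined and lies in $(0.914,0.915)$. For $\lambda\le\lambda^*$, the parameter $\rho=\ell$ is admissible. For $\lambda>\lambda^*$, the parameter $\rho=1+\lambda^6$ is admissible.*

*Proof.* The product in (2) is $A_4A_5^2$ for $r=2$, and $A_5A_6A_7^2$ for $r=3$. For $r\ge4$ every index is at least $7$, because
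$$\max\{2r+1-i,\,2i+1\}\ge\tfrac23(2r+1-i)+\tfrac13(2i+1)=\tfrac{4r+3}{3}>6 .$$
We also use $\ell'/\ell=1/\sqrt{\lambda^2+4}\le1/2$, which implies $\ell'<1$. Derivatives are with respect to $\lambda$.

*Condition (1) for $\rho=\ell$.* Let $F(\lambda)$ be the left side of (1) minus the right side. Substituting $\ell=\lambda+1/\ell$ and $1/\ell^2=1-\lambda/\ell$ gives
$$F(\lambda)=1+\lambda^2(1-\lambda)(2-\lambda^2)-\frac{P(\lambda)}{\ell},\qquad P(\lambda)=1-\lambda+\lambda^2+\lambda^3 .$$
For $0<\lambda\le0.8$ we have $P(\lambda)\le1+0.44\lambda<\ell$, so $F(\lambda)>0$.

On $[0.8,1]$, the term $\lambda^2(1-\lambda)(2-\lambda^2)$ decreases. The quotient $P/\ell$ increases there, since $P'/P\ge2.52/2>\ell'/\ell$. So $F$ is strictly decreasing on this interval. Direct evaluation gives $F(0.914)>0.001$ and $F(0.915)<-0.001$. Thus $\lambda^*$ is unique, and (1) holds exactly when $\lambda\le\lambda^*$.

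*Condition (2) for $\rho=\ell$.* For $\lambda\le0.75$ we have $\lambda^4\le\lambda/2\le\ell-1$, so all the factors are at least $1$.

On $[0.75,0.915]$, each of $A_4,\dots,A_7$ decreases in $\lambda$, since $k\lambda^{k-1}>1>\ell'$ for $4\le k\le7$. Evaluating at $0.915$ gives
$$A_4>0.85,\qquad A_5>0.91,\qquad A_6>0.97,\qquad A_7>1 .$$
Every product in (2) therefore exceeds $0.7$. On this interval, $1/\ell<0.7$.

*The parameter $\rho=1+\lambda^6$.* Let $\lambda\in[0.914,1]$. The difference $\rho-\ell$ is positive at $0.914$ and increasing, so $\rho\ge\ell$. Also $1/\rho<0.64$, and $A_k\ge1$ for $k\ge6$.

For $k=3,4,5$, the function $\lambda^k-\lambda^6$ decreases on this interval. Evaluating at $0.914$ gives
$$A_3>0.81,\qquad A_4>0.88,\qquad A_5>0.94 .$$
Every product in (2) therefore exceeds $0.77$. Since $A_3\le1$, the left side of (1) satisfies
$$A_2A_3+\lambda^2-\lambda^3=A_3^2+(\lambda^2-\lambda^3)(1-A_3)\ge A_3^2>0.65 .\qquad\square$$

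The three further parameters in Table 1 are verified by substitution into (1) and (2). For each of them $A_{12}>1$, so only $r\le7$ needs checking.

### A.3 Proof of Proposition 1

Let $\rho=\ell$ and $\lambda>\lambda^*$. Then $A_3<1$, and the proof of Lemma 5 shows that $F(\lambda)<0$. So we can choose $x$ and $y$ with
$$A_3<x<1,\qquad A_2x+\lambda^2-\lambda^3<y<1/\ell .$$
Let $T=0$, and send $(4,1)$, $(3,x)$ and $(1,y)$. The algorithm selects them in this order and allocates the last. Its utility is $y<1/\ell$, while the optimum is $1$. $\square$

### A.4 Proof of Theorem 3 for $\lambda\le1/2$

The construction is that of [1,4]. Let $b=2/(2-\lambda)$, so that $\lambda b<1$. In each round $i<T$, the adversary sends $(1,b^i)$ and $(2,b^{i+1})$. It stops sending once the algorithm allocates a newly arrived transaction with TTL $2$. The algorithm then has nothing left to allocate.

Condition on a history in which the arrivals reach round $i$. Put $h=b^{i+1}$, so that $b^i=(1-\lambda/2)h$. Let $\mu$ be the probability that the algorithm allocates the fee $h$. Its expected fee in this round is at most
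$$h\Big(1-\frac\lambda4+\frac\lambda2\Big(\mu-\frac12\Big)\Big).$$

If $\mu\le1/2$, the adversary allocates the fee $h$. If $\mu>1/2$, it allocates the urgent transaction, and it also collects $h$ in the next round if the arrivals stop. Its expected gain, discounted to round $i$, is then $h\big(1+\lambda(\mu-\frac12)\big)$. In both cases, the algorithm's expected fee is at most $1-\lambda/4$ times the adversary's expected gain.

The only utility of the algorithm not yet counted is that of round $T$, which is at most $(\lambda b)^T$. The adversary's utility is at least $1$. Hence $R_{ALG}\le1-\lambda/4+(\lambda b)^T$, and letting $T\to\infty$ proves the bound. $\square$
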